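# Outdated payoff observations can replace cooperation incentives on networks: a sharp spectral threshold under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-observation errors were recently shown to lower the cost of promoting cooperation in a well-mixed population, when they exaggerate payoffs or depend on the strategy being observed. We ask whether errors with neither property can help. We study the donation game with benefit $b$, cost $c$, averaged payoffs and Fermi imitation on a network. Observations are bounded, and their means are fixed nonnegative combinations of present and past payoffs. With up-to-date observations, weak selection opposes cooperation on every network. We prove that some error in this class makes weak selection favor cooperation, without any incentive, if and only if $b\lambda_2>c$, where $\lambda_2$ is the second largest eigenvalue of the random walk on the network. A long enough common lag in the two compared payoffs suffices. The effect persists at a small selection strength that does not depend on the population size. With such a lag, a positive fraction of cooperators takes over with high probability on large networks of uniformly subexponential growth whenever $b>c$. The same holds on all large unweighted networks of maximum degree $k$ whenever $b/c>k/(2\sqrt{k-1})$. Finally, we solve the optimal incentive problem on large random $k$-regular networks, $k\ge3$, in the weak-selection limit. There, errors in our class that preserve the payoff scale never lower the minimal cost if $b/c\le k/(2\sqrt{k-1})$, and they can reduce it to zero otherwise.

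**Index Terms.** Evolutionary game theory, optimal control, cooperative behavior, payoff-observation errors, time delay, networks.

## I. Introduction

Cooperation among self-interested agents is often attributed to the network on which they interact, but this explanation depends on how the agents learn. Under death-birth updating and weak selection, a large $k$-regular network favors cooperation in the donation game when $b/c>k$ [1], and the threshold is known for every weighted network [2]. Under pairwise comparison with the Fermi rule, the gain from clustering is cancelled by competition between neighbors. With averaged payoffs, weak selection then opposes cooperation however large the benefit is [3], [4].

An institution can overcome this with rewards and punishments, at a price. Cost-minimizing protocols have been derived for well-mixed populations and, through pair approximation, for regular networks [5]–[7]. Node-wise protocols for multilayer networks are studied in [8].

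Wang, Yin, Chen and Cao [9] added payoff-observation errors to this problem and found that errors can lower the minimal cost. In their well-mixed model, a defector's payoff is misread by a factor $1-\alpha$ and a cooperator's by a factor $1-\beta$. When $\alpha=\beta$, the cost is multiplied by $2/(2-\alpha)$. A saving therefore requires errors that exaggerate payoffs or treat the two strategies differently. This leaves open whether impartial mistakes can help, and by how much. Structured populations are also left open in [9].

In this paper we answer these questions for errors whose means are linear in the payoff history. The feature of an observation that matters turns out to be its age. Several earlier results point in this direction. Simulations show that payoff memory and persistent fitness effects change the outcome of spatial games [10], [11]. Lehmann showed that altruism toward later generations can escape kin competition, and analyzed it by space-time relatedness [12], [13]. That is the closest earlier idea. In our model no benefit is transferred to anyone else or to a later time, and only the information is late. Other recent work lowers the threshold for cooperation by making the learning network time-dependent [14] or by adding neighbors' payoffs to fitness [15]. To our knowledge, the following results are new.

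- On every connected weighted network, some error in our class makes weak selection favor cooperation if and only if $b\lambda_2>c$ (Theorem 1).
- We give takeover and extinction bounds at a small selection strength independent of the network (Theorem 2). When both compared payoffs lag, every $b>c$ suffices on networks of uniformly subexponential growth. For unweighted networks of maximum degree $k$, the sharp worst-case threshold is $k/(2\sqrt{k-1})$. If agents know their own payoffs exactly, $b/c\ge4k$ suffices (Theorem 3).
- On large random regular networks under weak selection, we derive the optimal combined incentive from the stochastic process itself (Theorem 4). We then determine exactly when scale-preserving errors in our class can lower its cost (Theorem 5).

The proofs use the perturbed test function method [16], with a correction for delay that resembles Artstein's reduction [17]. For up-to-date payoffs, takeover on lattices and rigorous mean-field limits were obtained in [4], [18], [19].

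Section II formulates the problem and Section III contains the analysis. Section IV evaluates the thresholds in examples, and Section V concludes. Two lemmas are proved in the appendices.

**Notation:** $\mathbf 1$ is the all-ones vector. For a vector, $\|\cdot\|$ is the maximum norm. For a matrix, it is the largest absolute row sum. We write $a_+=\max(a,0)$.

## II. Problem formulation

### A. Prisoner's dilemma game with the combined incentive on a network

The $n\ge2$ agents occupy a connected network with weights $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. Put
$$d_i=\sum_jw_{ij},\qquad W=\sum_id_i,\qquad P_{ij}=w_{ij}/d_i,\qquad L=I-P .$$
The matrix $P$ is self-adjoint for $\langle f,g\rangle=\sum_id_if_ig_i$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$.

Let $x_i=1$ if agent $i$ cooperates and $x_i=0$ otherwise. The weight of the cooperators is $S=\langle\mathbf 1,x\rangle$, and $\bar x=S/W$.

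Agents play the donation game with $b>c>0$ and average their payoffs over their neighbors. As in [7], [9], an institution pays $pu$ to each cooperator and fines each defector $(1-p)u$. Here $p\in[0,1]$ is fixed, and $u(t)\in[0,\bar u]$ with $\bar u\ge2c$. The payoff vector is
$$\Pi(t)=\big(bP-(c-u(t))I\big)x(t)-(1-p)u(t)\mathbf 1. \tag{1}$$
The values of $x(t)$ and $u(t)$ for $t<0$ are part of the initial data.

### B. Evolutionary dynamics with payoff-observation errors

Each agent $i$ revises its strategy at rate $2$. It picks a neighbor $j$ with probability $P_{ij}$, obtains readings $\hat\Pi_i$ and $\hat\Pi_j$ of the two payoffs, and copies the current strategy of $j$ with probability
$$\big(1+e^{-\omega(\hat\Pi_j-\hat\Pi_i)}\big)^{-1}. \tag{2}$$
Here $\omega\in[0,1]$ is the strength of selection. At $\omega=0$, an agent imitates once per unit time on average.

**Assumption 1.** The readings are bounded in absolute value by a constant $K\ge b+c+\bar u$. Given the past and the pair $(i,j)$, their means at time $t$ are
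$$\mathbb E\hat\Pi_i=\int\Pi_i(t-a)\,\mu(da),\qquad \mathbb E\hat\Pi_j=\int\Pi_j(t-a)\,\nu(da). \tag{3}$$
The measures $\mu,\nu$ on $[0,\infty)$ are fixed and nonnegative, have mass at most $2$, and are not both zero. Their average $\eta=(\mu+\nu)/2$ satisfies $\int a\,\eta(da)\le\Theta<\infty$.

Assumption 1 is in force throughout. We use the following terms.

- Errors are *fresh* if $\eta$ is concentrated at $0$.
- Errors are *calibrated* if $\mu$ and $\nu$ are probability measures, so that a constant payoff is read correctly on average.
- A *common lag* $\theta$ means $\mu=\nu=\delta_\theta$, the unit mass at $\theta$. It arises when agents compare figures from the same past period.
- A *one-sided lag* $\theta$ means $\mu=\delta_0$ and $\nu=\delta_\theta$.

**Remark 1.** The means (3) make no reference to strategies. The assumption covers bounded zero-mean noise, random delays and moving averages. The case $\alpha=\beta$ of [9] is $\mu=\delta_0$, $\nu=(1-\alpha)\delta_0$.

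Agent $i$ copies agent $j$ at rate
$$P_{ij}(1+\varepsilon_{ij}),\qquad \varepsilon_{ij}=\mathbb E\tanh\frac{\omega(\hat\Pi_j-\hat\Pi_i)}2 . \tag{4}$$
Since $|\varepsilon_{ij}|\le\tanh(\omega K)<1$, the process almost surely ends in full cooperation or full defection. The errors will enter our results through
$$h(\lambda)=\int e^{-a(1-\lambda)}\eta(da)>0,\qquad H=h(P)=\int e^{-aL}\eta(da). \tag{5}$$
Each $e^{-aL}$ is a stochastic matrix, so $\|H\|\le2$.

### C. Optimal control problem

A *protocol* is an adapted process $u(t)\in[0,\bar u]$. It may depend on the entire history. Fix $0<x_0<1-\delta<1$, and let $t_f$ be the first time at which $\bar x\ge1-\delta$. On a regular network, the quadratic cost of [9] with averaged payoffs is
$$J=\frac12\int_0^{t_f}\big[n\,u(t)\,g(\bar x(t))\big]^2dt,\qquad g(x)=px+(1-p)(1-x). \tag{6}$$
We minimize $J$ under two further assumptions, which are used only in Sections III-D and III-E.

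**Assumption 2.** The networks are unweighted and $k$-regular, with $k\ge3$ fixed and $n\to\infty$. They satisfy $1-\lambda_2\ge\Delta_0>0$. For each fixed radius, the fraction of agents whose neighborhood of that radius is a tree tends to $1$. Moreover, $\omega\to0$, $n\omega\to\infty$ and $\bar x(0)\to x_0$, while $\mu,\nu,K$ are fixed.

**Assumption 3.** The terminal time is free, but $\omega t_f$ is bounded in probability as $n\to\infty$.

Random $k$-regular networks meet the network conditions with high probability [20], [21]. Assumption 3 says that the target is reached on the time scale of selection.

## III. Theoretical analysis

### A. Drift identities

For a process $X$, let $\mathcal DX$ denote its drift, so that $X(t)-\int_0^t\mathcal DX\,ds$ is a martingale. Unless stated otherwise, constants in $O(\cdot)$ depend only on $K$ and $\Theta$.

Put $R_i=\sum_jw_{ij}|x_i-x_j|$ and $R=\sum_iR_i$. Let $r_i$ be the rate at which agent $i$ switches strategy. The definitions and (4) give
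$$(1-2x_i)R_i=-d_i(Lx)_i,\qquad d_ir_i=(1+O(\omega))R_i,\qquad R\le2\min(S,W-S). \tag{7}$$

**Lemma 1.** *Let $z(t)$ be a bounded, adapted, absolutely continuous vector, and let $F$ be a function of $P$. Then*
$$\mathcal D\langle x,z\rangle=\langle x,\dot z-Lz\rangle+O(\omega\|z\|R), \tag{8}$$
$$\mathcal D\langle x,Fx\rangle=-2\langle x,LFx\rangle+\sum_iF_{ii}R_i+O(\omega\|F\|R). \tag{9}$$

**Proof:** A switch by agent $i$ changes $\langle x,z\rangle$ by $(1-2x_i)d_iz_i$. Since $F$ is self-adjoint, it changes $\langle x,Fx\rangle$ by $2(1-2x_i)d_i(Fx)_i+d_iF_{ii}$. Multiply by $r_i$, sum over $i$, and use (7). ∎

The next lemma removes the dependence on the past. Define
$$y(t)=\int\eta(da)\int_{t-a}^te^{-(s+a-t)L}\,\Pi(s)\,ds,\qquad Y=S+\omega\langle Lx,y\rangle. \tag{10}$$
We have $\|y\|\le K\Theta$, so $Y=S+O(\omega R)$ by (7). In particular, $Y=S$ in the two absorbing states.

**Lemma 2.** *Under every protocol,*
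$$\mathcal DY=\omega\big\langle x,LH\big(bP-(c-u(t))I\big)x\big\rangle+O(\omega^2R). \tag{11}$$

**Proof:** By symmetry of the weights, $\mathcal DS=\sum_{i,j}w_{ij}(x_j-x_i)\varepsilon_{ij}$. For any vectors $f,f'$,
$$\sum_{i,j}w_{ij}(x_j-x_i)(f_j-f'_i)=\langle Lx,f+f'\rangle .$$
Expanding the hyperbolic tangent in (4) and using (3), we obtain
$$\mathcal DS=\omega\langle Lx,\tilde\Pi\rangle+O(\omega^3R),\qquad \tilde\Pi(t)=\int\Pi(t-a)\,\eta(da). \tag{12}$$
Differentiating (10) gives $\dot y=Ly+H\Pi-\tilde\Pi$ for almost every $t$. Hence (8), with $z=Ly$, gives
$$\mathcal D\langle Lx,y\rangle=\langle Lx,H\Pi-\tilde\Pi\rangle+O(\omega R).$$
Multiply this by $\omega$ and add (12). The terms containing $\tilde\Pi$ cancel. Finally, insert (1) and use $L\mathbf 1=0$. ∎

### B. The spectral threshold for cooperation

Let $u\equiv0$. Suppose that one uniformly chosen agent starts to cooperate at time $0$, in a population that has always defected. Let $\rho_C$ be the probability that cooperation fixes, and define $\rho_D$ symmetrically. Weak selection *favors* cooperation if $\rho_C>1/n>\rho_D$ for all sufficiently small $\omega>0$. It *opposes* cooperation if the reverse inequalities hold.

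**Theorem 1.** *There are numbers $a_2,\dots,a_n>0$, depending only on the network, such that*
$$\rho_C=\frac1n+\omega\Lambda+O(\omega^2),\qquad \rho_D=\frac1n-\omega\Lambda+O(\omega^2),\qquad \Lambda=\sum_{l=2}^na_l\,h(\lambda_l)(b\lambda_l-c). \tag{13}$$
*Here the error terms may depend on the network. Moreover:*

1. *If the errors are fresh, weak selection opposes cooperation.*
2. *If $b\lambda_2\le c$, weak selection opposes cooperation for all errors satisfying Assumption 1.*
3. *If $b\lambda_2>c$, there is $\theta_c\in(0,\infty)$ such that, under a common lag $\theta$, weak selection opposes cooperation for $\theta<\theta_c$ and favors it for $\theta>\theta_c$.*

**Proof:** Write $\mathbb E_0$ for expectation at $\omega=0$, where $x$ is a finite Markov chain. Let $f$ be a function of $x$ that vanishes in both absorbing states, and put $\psi(x)=\mathbb E_0[\int_0^\infty f\,dt\mid x(0)=x]$. By (4), $\mathcal D\psi=-f+O(\omega)$ until absorption. Taking $f=1$ off the absorbing states shows that the mean absorption time stays bounded as $\omega\to0$. For general $f$, optional stopping then gives
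$$\mathbb E\int_0^\infty f\,dt=\mathbb E_0\int_0^\infty f\,dt+O(\omega).$$

Before time $0$ all payoffs are equal. Thus $y(0)$ is a multiple of $\mathbf 1$, and $Y(0)=S(0)$. Lemma 2 and optional stopping yield
$$W\Big(\rho_C-\frac1n\Big)=\omega\,\mathbb E_0\int_0^\infty\langle x,LH(bP-cI)x\rangle\,dt+O(\omega^2).$$
This is the first expansion in (13), with
$$a_l=\frac{1-\lambda_l}{W}\,\mathbb E_0\int_0^\infty\langle x,v_l\rangle^2dt .$$
We have $a_l>0$ because, with positive probability, the first cooperator appears at an agent where $v_l\ne0$. The neutral chain and $\langle x,v_l\rangle^2$ are invariant under $x\mapsto\mathbf 1-x$, which gives the second expansion.

For statement 1, apply (9) with $F=P$ and $\omega=0$. The diagonal of $P$ is zero. The quantity $\langle x,Px\rangle$ starts at $0$ and has final mean $W/n$. Hence $\sum_la_l\lambda_l=-1/(2n)$. For fresh errors $h$ is constant, so $\Lambda<0$.

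For statement 2, every term of $\Lambda$ is nonpositive. The last term is negative, because $P$ has trace zero and so $\lambda_n<0$.

For statement 3, a common lag gives
$$e^{\theta(1-c/b)}\Lambda=b\sum_{l\ge2}a_l(\lambda_l-c/b)\,e^{\theta(\lambda_l-c/b)} .$$
The right side is strictly increasing in $\theta$. It is negative at $\theta=0$ by statement 1, and it tends to $+\infty$ because $\lambda_2>c/b$. ∎

**Remark 2.** Statement 1 is essentially the known cancellation [2]–[4]. A well-mixed population has $\lambda_2=-1/(n-1)$, so statement 2 always applies to it. The effect in statement 3 therefore cannot occur in the setting of [9].

Formula (13) explains the mechanism. A spatial pattern with eigenvalue $\lambda$ gives cooperators an advantage $b\lambda-c$. Patterns that vary sharply between neighbors favor defection, but imitation erases them quickly. Smooth patterns persist, and they favor cooperation when $\lambda>c/b$. An old payoff is correlated with present strategies mainly through the smooth patterns.

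### C. Takeover at a fixed strength of selection

Theorem 1 lets $\omega$ tend to zero on a fixed network. We now obtain bounds in which $\omega$ does not depend on the network. For a constant incentive $u$, define the *margin* of agent $i$ by
$$\gamma_i=F_{ii},\qquad F=H\big(bP-(c-u)I\big). \tag{14}$$
Let $\rho$ be the probability of reaching full cooperation, and put $d_{\max}=\max_id_i$.

**Theorem 2.** *There is $C=C(K,\Theta)$ such that the following hold for every network, all initial data, every $\gamma>0$ and every $0<\omega\le\gamma/C$.*

1. *If $\gamma_i\ge\gamma$ for all $i$, then*
$$\rho\ge1-\exp\Big(-\frac{\gamma\omega S(0)}{16\,d_{\max}}\Big). \tag{15}$$
2. *If $\gamma_i\le-\gamma$ for all $i$, then*
$$\rho\le\exp\Big(-\frac{\gamma\omega\,(W-S(0))}{16\,d_{\max}}\Big). \tag{16}$$

**Proof:** Consider the bounded process $V=Y+\frac\omega2\langle x,Fx\rangle$. The quadratic terms in (9) and (11) cancel, leaving
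$$\mathcal DV=\frac\omega2\sum_i\gamma_iR_i+O(\omega^2R). \tag{17}$$
A switch by agent $i$ changes $V$ by an amount $\Delta_i$ with $|\Delta_i|\le(1+O(\omega))d_i$. In both cases $\gamma\le\|F\|\le2K$, so a large $C$ makes $\omega$ small. By (7), we may thus assume that
$$\sum_ir_i\Delta_i^2\le2d_{\max}R .$$
Put $\zeta=\gamma\omega/(8d_{\max})$. For large $C$ we also have $\zeta|\Delta_i|\le1$.

In case 1, (17) gives $\mathcal DV\ge\gamma\omega R/4$ for large $C$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathcal De^{-\zeta V}\le e^{-\zeta V}\big(-\zeta\,\mathcal DV+2\zeta^2d_{\max}R\big)\le0 .$$
At full defection $V=0$, so optional stopping gives $1-\rho\le e^{-\zeta V(0)}$. By (7), $V=S+O(\omega S)\ge S/2$. This proves (15).

In case 2, the same calculation shows that $e^{\zeta V}$ is a supermartingale. At full cooperation, $V$ equals $V_1=W+\frac\omega2\langle\mathbf 1,F\mathbf 1\rangle$. Hence $\rho\le e^{-\zeta(V_1-V(0))}$. Now
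$$\langle\mathbf 1,F\mathbf 1\rangle-\langle x,Fx\rangle=\langle\mathbf 1-x,F(\mathbf 1+x)\rangle=O(W-S).$$
Together with (7), this gives $V_1-V\ge(W-S)/2$ and proves (16). ∎

On unweighted networks of bounded degree, (15) has two consequences. A single cooperator takes over with probability bounded away from zero, uniformly in $n$. A positive fraction of cooperators fails to take over only with probability exponentially small in $n$.

To estimate margins we use the infinite $k$-regular tree. The return probabilities of its simple random walk are the moments of the Kesten–McKay law [21], [22],
$$\sigma(d\lambda)=\frac{k\sqrt{\lambda_*^2-\lambda^2}}{2\pi(1-\lambda^2)}\,d\lambda\quad(|\lambda|<\lambda_*),\qquad \lambda_*=\frac{2\sqrt{k-1}}k . \tag{18}$$
We write $\sigma(f)=\int f\,d\sigma$.

**Theorem 3.** *Let $u=0$ and $k\ge2$. In each of cases 1–3 there is $\gamma>0$, common to all networks in the stated class, such that (15) holds for all $0<\omega\le\gamma/C$.*

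1. *The networks are unweighted with degrees at most $k$, $b/c\ge4k$, and there is a one-sided lag $\theta=1$.*
2. *The networks are unweighted with degrees at most $k$, $b/c>k/(2\sqrt{k-1})$, and there is a fixed common lag $\theta\ge\theta_0(b/c,k)$.*
3. *For a given function $\Gamma$ with $\Gamma(m)^{1/m}\to1$, the networks satisfy $\sum_{j:\,\mathrm{dist}(i,j)\le m}d_j\le\Gamma(m)d_i$ for all $i$ and $m$. The ratio $b/c>1$ is arbitrary, and there is a fixed common lag $\theta\ge\theta_0(b/c,\Gamma)$.*

*In cases 4 and 5 the same conclusion holds with (16) in place of (15).*

4. *The networks are arbitrary, and the errors are fixed and fresh.*
5. *The errors are fixed but arbitrary, $b/c\le k/(2\sqrt{k-1})$, and the networks are unweighted and $k$-regular with girth at least a constant depending on $b/c$, $k$ and $\eta$.*

**Proof:** By Theorem 2, it suffices to bound the margins. Fix $i$ and put
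$$M(\theta)=(e^{\theta P})_{ii}=1+\sum_{m\ge2}\frac{\theta^m}{m!}(P^m)_{ii}.$$
The numbers $(P^m)_{ii}$ are the moments of a probability measure on $[-1,1]$, the spectral measure at $i$. Thus $\log M$ is convex.

In case 1, $M'(1)\ge(P^2)_{ii}\ge1/k$ and $M(1)\le1+M'(1)/2$. Therefore
$$2e\gamma_i=bM'(1)-cM(1)-ce\ge\frac{b-c/2}{k}-c(1+e)\ge\Big(\frac{11}4-e\Big)c>0 .$$

For cases 2 and 3, we first find $m$ and $\xi>c/b$, common to the class, such that $(P^{2m})_{ii}\ge\xi^{2m}$ for all $i$.

In case 2, lift the random walk from $i$ to the universal covering tree. Away from the root, the lifted walk steps toward the root with probability at least $1/k$. Its distance from the root has the same parity as that of the walk on the $k$-regular tree. The two walks can thus be coupled so that the first distance never exceeds the second. Hence $(P^{2m})_{ii}\ge\sigma(\lambda^{2m})$, and $\sigma(\lambda^{2m})^{1/(2m)}\to\lambda_*>c/b$.

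In case 3, reversibility and the Cauchy–Schwarz inequality give
$$(P^{2m})_{ii}=d_i\sum_j\frac{(P^m)_{ij}^2}{d_j}\ge\frac1{\Gamma(m)},$$
and $\Gamma(m)^{-1/(2m)}\to1>c/b$.

In both cases, Jensen's inequality now gives $(P^{2l})_{ii}\ge\xi^{2l}$ for all $l\ge m$. Choose $\xi'\in(c/b,\xi)$. There is $\theta_0$, depending only on $m,\xi,\xi'$, such that
$$M(\theta)\ge\sum_{l\ge m}\frac{(\theta\xi)^{2l}}{(2l)!}\ge e^{\theta\xi'}\qquad(\theta\ge\theta_0).$$
Convexity and $M(0)=1$ imply $M'/M\ge\theta^{-1}\log M\ge\xi'$. Consequently,
$$\gamma_i=e^{-\theta}(bM'-cM)\ge e^{-\theta}(b\xi'-c)>0 .$$

In case 4, $H=\eta(\{0\})I$, so $\gamma_i=-c\,\eta(\{0\})<0$.

In case 5, $h$ is a power series with absolutely summable coefficients. Also, $(P^m)_{ii}=\sigma(\lambda^m)$ whenever the girth exceeds $m$. As the girth grows, the margins therefore converge uniformly to $\int h(\lambda)(b\lambda-c)\,\sigma(d\lambda)$. This is negative because $b\lambda_*\le c$. ∎

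Case 5 shows that the constant in case 2 is optimal. Case 3 includes lattice tori and boxes of any fixed dimension.

**Remark 3.** If agents read their own payoffs without lag, the order $k$ in case 1 cannot be improved. Let $\mu=\delta_0$ and let $\nu$ be a probability measure. On an unweighted $k$-regular network, $(Pe^{-aL})_{ii}\le1/k$. Thus $2\gamma_i\le b/k-c$, which is negative for $b/c<k$.

**Remark 4.** Under death-birth updating, an agent revises at rate $1$ and copies $j$ with probability proportional to $w_{ij}e^{\omega\hat\Pi_j}$. Only neighbors' payoffs are read, so we put $\eta=\nu$. Then
$$\varepsilon_{ij}=\omega\big(\tilde\Pi_j-(P\tilde\Pi)_i\big)+O(\omega^2),\qquad \mathcal DS=\omega\langle Lx,(I+P)\tilde\Pi\rangle+O(\omega^2R).$$
After multiplying $y$ by $I+P$, the same proofs give Lemma 2, expansion (13) and Theorem 2 with $(1+\lambda)h$ in place of $h$. Again, some error gives $\Lambda>0$ if and only if $b\lambda_2>c$. Cases 2 and 3 of Theorem 3 also hold with $\nu=\delta_\theta$. Indeed, $M$ is replaced by $M+M'$, which is log-convex, is at least $M$, and equals $1$ at zero.

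### D. Optimal incentive protocol for cooperation

We now turn to the cost (6). Put
$$h_0=\sigma(h)>0,\qquad h_1=\sigma(\lambda h)\ge0,\qquad u_c=c-b\,\frac{h_1}{h_0},\qquad \kappa=\frac{k-2}{k-1}. \tag{19}$$
The governing equation is given by the next lemma, proved in Appendix A.

**Lemma 3.** *Under Assumption 2, for every sequence of protocols and every $T<\infty$,*
$$\sup_{t\le T/\omega}\Big|\bar x(t)-\bar x(0)-\omega\kappa h_0\int_0^t\bar x(1-\bar x)(u-u_c)\,ds\Big|\to0\quad\text{in probability}. \tag{20}$$

**Theorem 4.** *Let Assumption 2 hold, and define*
$$u^*=2(u_c)_+,\qquad J^*=\frac{2\mathcal A}{\kappa}\,\frac{(ch_0-bh_1)_+}{h_0^2},\qquad \mathcal A=\int_{x_0}^{1-\delta}\frac{g(x)^2}{x(1-x)}\,dx . \tag{21}$$

1. *Every sequence of protocols satisfying Assumption 3 has $\mathbb P(\omega J/n^2\ge J^*-\epsilon)\to1$ for each $\epsilon>0$.*
2. *If $u_c\ne0$, the constant protocol $u^*$ satisfies Assumption 3, and under it $\omega J/n^2\to J^*$ in probability.*

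**Proof:** Statement 1 is trivial if $u_c\le0$, so let $u_c>0$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and with $\chi=1$ on $[x_0,1-\delta]$. Let $\Phi$ satisfy
$$\Phi'(x)=\frac{2u_c\,\chi(x)g(x)^2}{\kappa h_0\,x(1-x)} .$$
Then $\Phi(1-\delta)-\Phi(x_0)=J^*$.

Let $X(t)$ be the absolutely continuous process subtracted from $\bar x(t)$ in (20). We have $|\dot X|\le\omega\kappa h_0(\bar u+u_c)$, and $\Phi'$ is Lipschitz. On the event $\{t_f\le T/\omega\}$, Lemma 3 therefore gives
$$J^*=\int_0^{t_f}\Phi'(X)\dot X\,dt+o(1)=\omega\int_0^{t_f}\chi(\bar x)g(\bar x)^2\,2u_c(u-u_c)\,dt+o(1),$$
where $o(1)$ tends to zero in probability. Since $(u-2u_c)^2\ge0$ and $0\le\chi\le1$, we have $2\chi u_c(u-u_c)\le u^2/2$. Thus $J^*\le\omega J/n^2+o(1)$ on this event. Letting $T\to\infty$ and using Assumption 3 proves statement 1.

For statement 2, note that $u^*-u_c=|u_c|$. By Lemma 3 and Gronwall's inequality, $\bar x(s/\omega)$ converges in probability, uniformly on bounded intervals, to the solution of
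$$\frac{dx}{ds}=\kappa h_0|u_c|\,x(1-x),\qquad x(0)=x_0 .$$
This solution crosses $1-\delta$ at a finite time with positive speed. Hence $\omega t_f$ converges to that time, and $\omega J/n^2\to(u^*)^2\mathcal A/(2\kappa h_0|u_c|)=J^*$. ∎

The rule of paying twice the break-even incentive already appears in [6], [9]. What is new in Theorem 4 is its derivation with history-dependent errors, and the break-even level $u_c$, which can now be negative.

### E. The impact of errors on the minimal cost

Without errors, $h_0=1$ and $h_1=0$. Writing $J_0^*$ for the corresponding cost, we have
$$\frac{J^*}{J_0^*}=\frac{(ch_0-bh_1)_+}{c\,h_0^2}. \tag{22}$$
Old information has two opposing effects. It lets agents respond to the benefit of cooperation, through $h_1$. It also weakens their response to incentives, through $h_0$. The following inequality, proved in Appendix B, compares the two.

**Lemma 4.** *For $k\ge3$ and calibrated errors, $h_1\le\lambda_*h_0(1-h_0)$.*

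**Theorem 5.** *In the setting of Theorem 4, the following hold.*

1. *If $b/c\le k/(2\sqrt{k-1})$, then $J^*\ge J_0^*$ for all calibrated errors.*
2. *If $b/c>k/(2\sqrt{k-1})$, then $u_c<0$ and $J^*=0$ for every sufficiently long common lag.*
3. *A sufficiently short positive lag, common or one-sided, lowers $J^*$ if $b/c>k$ and raises it if $b/c<k$.*

**Proof:** If $b\lambda_*\le c$, Lemma 4 gives $bh_1\le ch_0(1-h_0)$. The ratio (22) is then at least $1$.

If $b\lambda_*>c$, then $\sigma$ gives positive mass to $\{\lambda>c/b\}$. Under a common lag,
$$bh_1-ch_0=b\,e^{-\theta(1-c/b)}\int(\lambda-c/b)\,e^{\theta(\lambda-c/b)}\sigma(d\lambda),$$
and the integral tends to $+\infty$ with $\theta$.

For statement 3, let $\bar a$ be the mean of $\eta$, which is $\theta$ or $\theta/2$. Since $\sigma(\lambda)=0$ and $\sigma(\lambda^2)=1/k$, we have $h_0=1-\bar a+O(\theta^2)$ and $h_1=\bar a/k+O(\theta^2)$. Hence, for fixed $b$ and $c$,
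$$\frac{J^*}{J_0^*}=1+\bar a\Big(1-\frac b{ck}\Big)+O(\theta^2).$$
This proves statement 3. ∎

## IV. Numerical results

The values below are evaluations of closed formulas. No simulations are used.

### A. The square lattice

On the infinite square lattice, $M(\theta)=I_0(\theta/2)^2$, where $I_0$ is the modified Bessel function. Table I lists the ratio $b/c$ at which the margin changes sign when $u=0$. On a large torus and at small fixed $\omega$, Theorem 2 gives takeover above this ratio and extinction below it.

**Table I.** Critical ratio $b/c$ on the square lattice.

| Update rule and error | Formula | $\theta=0$ | $\theta=1$ | $\theta=2$ | $\theta=4$ | $\theta=10$ |
|---|---|---|---|---|---|---|
| Fermi, common lag | $M/M'$ | $\infty$ | 4.12 | 2.24 | 1.43 | 1.12 |
| Fermi, one-sided lag | $(e^\theta+M)/M'$ | $\infty$ | 14.0 | 12.6 | 16.5 | 34.3 |
| Death-birth, lag $\theta$ | $(M+M')/(M'+M'')$ | 4 | 2.35 | 1.76 | 1.34 | 1.11 |

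A common lag of two imitation times already brings the Fermi threshold below the classical death-birth value $k=4$. For a one-sided lag, an intermediate age is best.

### B. Random regular networks

For $k=4$, $10$ and $100$, the threshold $k/(2\sqrt{k-1})$ of Theorem 5 equals $1.15$, $1.67$ and $5.03$. For $k/(2\sqrt{k-1})<b/c<k$, the minimal cost is not monotone in the common lag. A short lag makes incentives more expensive, and a long lag makes them unnecessary.

## V. Conclusion and discussion

We have determined when payoff-observation errors satisfying Assumption 1 can do the work of an incentive in the donation game. Under weak selection, noise and rescaling alone never make Fermi imitation favor cooperation. Outdated observations can do so exactly when $b\lambda_2>c$. On large random regular networks, the threshold $k/(2\sqrt{k-1})$ separates games in which calibrated errors never save money from games in which they can remove the whole cost. An institution that controls when payoff figures are released thus has an alternative to paying.

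The results have several limits. The selection strength must be small, although in Theorems 2 and 3 it does not shrink with the population. On random regular networks, the margins decay exponentially with a long common lag, so the spread of cooperation can be slow. The cost (6) does not charge for waiting. Under the Fermi rule, we reach the spectral threshold by letting both payoffs lag, and a one-sided lag needs a ratio of order $k$. Strong selection, errors with nonlinear means, non-additive games and strategic reporting are not covered here.

## Appendix A: Proof of Lemma 3

For a power series $f$ with absolutely summable coefficients, put $Q_f(t)=\langle x(t),f(P)x(t)\rangle/W$. The norm $\|f(P)\|$ is bounded independently of $n$. Constants below may depend on $f$.

We have $Y/W=\bar x+O(\omega)$. This process makes jumps of size $O(1/n)$ at total rate at most $2n$. Up to time $T/\omega$, its martingale part thus has variance $O(T/(n\omega))$, and it tends to zero uniformly by Doob's inequality. By Lemma 2, its drift is
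$$\omega\big[b\,Q_{(1-\lambda)\lambda h}-(c-u)\,Q_{(1-\lambda)h}\big]+O(\omega^2).$$
Also, $bh_1-(c-u)h_0=h_0(u-u_c)$. By bounded convergence in the variable $s=\omega t$, it suffices to prove that
$$Q_{(1-\lambda)f}(t_n)-\kappa\,\sigma(f)\,\bar x(t_n)\big(1-\bar x(t_n)\big)\to0\quad\text{in probability} \tag{A.1}$$
for every such $f$ and every deterministic sequence $t_n\to\infty$.

Put $D(t)=R(t)/W=Q_{2(1-\lambda)}(t)$, and fix $A>0$. Apply (9) to the process
$$s\mapsto\big\langle x(s),f(P)e^{-2(t-s)L}x(s)\big\rangle/W,\qquad t-A\le s\le t .$$
The derivative of the matrix cancels the first term of (9), and the martingale part has variance $O(A/n)$. By Assumption 2, the diagonal entries of the matrix converge to their values on the tree. This holds uniformly in $s$, outside a set of $o(n)$ agents. Since $R_i/W\le1/n$, those agents contribute $o(1)$.

By the spectral gap, the value of the process at $s=t-A$ is $f(1)\bar x(t-A)^2+O(e^{-2\Delta_0A})$. Furthermore, $\bar x(t)-\bar x(t-A)\to0$ in probability, because $\bar x$ has drift $O(\omega)$ and a vanishing martingale part. We obtain
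$$Q_f(t)=f(1)\bar x(t)^2+\int_0^A\sigma\big(fe^{-2s(1-\lambda)}\big)D(t-s)\,ds+O(e^{-2\Delta_0A})+o(1). \tag{A.2}$$
Here $o(1)$ tends to zero in probability for fixed $A$, along any deterministic times $t\ge A$.

Each revision changes $D$ by at most $2/n$, and revisions form a Poisson process of rate $2n$. The processes $D(t_n+\cdot)$ are therefore tight, and their limits are bounded Lipschitz functions on $\mathbb R$. Pass to any subsequence along which
$$\big(D(t_n+\cdot),\ \bar x(t_n),\ Q_{(1-\lambda)f}(t_n)\big)$$
converges in law, say to $(D_\infty,x_\infty,Q_\infty)$. We apply (A.2) to three functions, letting $n\to\infty$ and then $A\to\infty$.

First, the function $2(1-\lambda)$ gives, almost surely for all real $t$,
$$D_\infty(t)=\int_0^\infty\sigma\big(2(1-\lambda)e^{-2s(1-\lambda)}\big)\,D_\infty(t-s)\,ds .$$
The kernel is a probability density on $(0,\infty)$. By the Choquet–Deny lemma [23, Sec. XI.2], a bounded uniformly continuous function that equals its convolution with such a density is constant. Hence $D_\infty$ does not depend on time.

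Second, the function $1$ gives
$$x_\infty=x_\infty^2+\frac{D_\infty}2\,\sigma\Big(\frac1{1-\lambda}\Big).$$
The last factor is the expected number of visits of the walk on the tree to its starting point. The return probability is $1/(k-1)$, so this factor is $1/\kappa$. Thus $D_\infty=2\kappa x_\infty(1-x_\infty)$.

Third, the function $(1-\lambda)f$ gives $Q_\infty=\sigma(f)D_\infty/2=\kappa\sigma(f)x_\infty(1-x_\infty)$. This holds for every subsequential limit, which proves (A.1). ∎

## Appendix B: Proof of Lemma 4

Both $h_0$ and $h_1$ are linear in the probability measure $\eta$, and $t(1-t)$ is concave. It therefore suffices to treat $\eta=\delta_a$.

Let $\lambda$ have law $\sigma$, and put $Z=1-\lambda/\lambda_*$ and $s=a\lambda_*$. Then $Z\in[0,2]$ is symmetric about $1$, and
$$h_0=e^{-a(1-\lambda_*)}\,\mathbb Ee^{-sZ}\le\mathbb Ee^{-sZ},\qquad \frac{h_1}{\lambda_*h_0}=1-\frac{\mathbb E[Ze^{-sZ}]}{\mathbb Ee^{-sZ}} .$$
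It is enough to show that $\mathbb E[Ze^{-sZ}]\ge(\mathbb Ee^{-sZ})^2$. Let $Z'$ be an independent copy of $Z$. Since $\mathbb EZ=1$, this follows from the stochastic comparison
$$\mathbb P(Z+Z'\le z)\le\mathbb E[Z;Z\le z]\qquad(z\ge0), \tag{B.1}$$
which we now prove.

By (18), the density of $Z$ is
$$\phi(z)=\frac{2k(k-1)\sqrt v}{\pi\,[(k-2)^2+4(k-1)v]},\qquad v=z(2-z).$$
As a function of $v$, it increases up to $v=(k-2)^2/(4(k-1))$ and decreases afterwards. Thus $\phi$ is unimodal on $[0,1]$. For $3\le k\le6$, its maximum is $k\sqrt{k-1}/(2\pi(k-2))$. For $k\ge7$, its maximum is $\phi(1)<2/\pi$. For all $k\ge3$ we find
$$\phi\le0.68,\qquad \phi(1)=\frac{2(k-1)}{\pi k}>0.42,\qquad \phi(\tfrac12)=\frac{\sqrt3\,k(k-1)}{\pi(k^2-k+1)}>0.47 .$$

Let $z_0<1/2$ be the first point at which $\phi=0.47$. We claim that $(\phi*\phi)(z)\le z\phi(z)$ for $0\le z\le2-z_0$. There are three ranges.

- On $[0,z_0]$, $\phi$ is increasing, so $(\phi*\phi)(z)\le z\phi(z)^2\le z\phi(z)$.
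- On $[z_0,\frac12]\cup[\frac32,2-z_0]$, we have $\phi\ge0.47$, while $(\phi*\phi)(z)\le0.68^2z<0.47z$.
- On $[\frac12,\frac32]$, we have $\phi\ge0.42$. The probability $\mathbb P(Z\le z)$ is at most $\frac12-0.42(1-z)$ for $z\le1$, and at most $\frac12+0.68(z-1)$ for $z\ge1$. Both bounds are at most $0.58z$. Hence $(\phi*\phi)(z)\le0.68\cdot0.58z<0.42z$.

Integrating the claim proves (B.1) for $z\le2-z_0$. For $2-z_0\le z\le2$, the left side of (B.1) is at most $1/2$ by symmetry. The right side is at least
$$1-2\,\mathbb P(Z>2-z_0)\ge1-2\cdot0.47z_0>\tfrac12 .$$
For $z\ge2$, the right side equals $1$. ∎
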